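# Least favourable systems in data-driven suboptimal LQR, $\mathcal H_2$ and $\mathcal H_\infty$ control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data are informative for suboptimal control if one feedback gain meets a cost bound on every linear system consistent with them. We ask how much the best bound improves when each of these systems is allowed its own gain. For noise-free data whose state samples span the state space, we prove that in the LQR problem it does not improve at all. The same holds for $\mathcal H_2$ and $\mathcal H_\infty$ control with measured disturbances, if the performance output penalizes every input and no feedback makes it zero. For the $\mathcal H_2$ problem we determine exactly which nonzero outputs have this minimax property. If the state weight is positive definite and the best data-driven closed loop is nonsingular, the best data-driven LQR gain is the Riccati gain of exactly one consistent system, which we give in closed form.

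## 1. Introduction

A model-based design starts from one plant. A data-driven design starts from a finite record, which many plants may explain. For persistently exciting data this ambiguity disappears (Willems et al., 2005), and optimal controllers can be written in terms of the data (De Persis and Tesi, 2020). The informativity framework of van Waarde et al. (2020) also covers poorer data, by asking for one controller that works for all consistent systems. In this framework, van Waarde and Mesbahi (2019) parameterized all suboptimal LQR and $\mathcal H_2$ gains. Their simulations show that the guaranteed cost can be very large for short records.

A large guaranteed cost has two possible causes. Some consistent system may be expensive to control. Alternatively, all of them may be cheap but require different gains. Van Waarde and Mesbahi let the Lyapunov matrix depend on the system while keeping the gain fixed. To separate the two causes, we let the gain depend on the system too.

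To our knowledge, this exchange of quantifiers has been considered only for stabilization. It fails in general (van Waarde et al., 2020, Example 14), and it is valid when the state samples span the state space (see Shakouri et al., 2025, Theorem 14). Work on performance with noisy data concerns a common controller (van Waarde et al., 2022; Huang et al., 2026) or statistical lower bounds (He et al., 2026). Least favourable noise distributions are known for LQ problems with known dynamics (Taşkesen et al., 2025). Minimax theorems with unknown dynamics are known for finite Markov decision processes, under rectangularity (Iyengar, 2005) or simultaneous solvability (Grand-Clément et al., 2024). These do not cover our setting, where the uncertainty is unbounded and one matrix pair governs the transitions from all states.

We obtain three results for noise-free data whose state samples span the state space.

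1. If every input is penalized and the disturbance matrix is known, the second cause never occurs for the LQR, $\mathcal H_2$ or $\mathcal H_\infty$ cost (Theorem 10). An unknown disturbance matrix is covered if no feedback makes the output zero (Theorem 14).
2. With a positive definite state weight and a nonsingular optimal closed loop, the direct LQR design is a certainty-equivalence design for a unique, explicit model (Theorem 12). Dörfler et al. (2023) link the two kinds of design through the least-squares model, for full-rank input/state data. Our model is in general a different one.
3. For the $\mathcal H_2$ cost we classify the nonzero outputs for which the second cause can occur (Theorem 14). If every state is penalized, the disturbance matrix is known and a common stabilizing gain exists, a rank test decides whether it occurs for given data (Theorem 15).

*Outline:* §2 recalls model-based facts and §3 poses the problem. The main tool is developed in §4 and applied in §5 and §6. An example follows in §7, and §8 concludes.

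## 2. Model-based control problems

We write $|x|_P^2=x^\top Px$. The spectral norm, Frobenius norm and Moore–Penrose inverse are denoted by $\|\cdot\|$, $\|\cdot\|_F$ and $(\cdot)^+$. Stable means Schur stable, and empty matrices are allowed.

### 2.1 The cost functionals

Consider
$$x(t+1)=Ax(t)+Bu(t)+Ew(t),\qquad z(t)=Cx(t)+Du(t),$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $w\in\mathbb R^d$. For a gain $K$, put $F=A+BK$ and $H=C+DK$. For $\nu\in\{2,\infty\}$, let $J_\nu(K)$ be the squared $\mathcal H_\nu$ norm of $H(\lambda I-F)^{-1}E$ if $F$ is stable, and $+\infty$ otherwise. Let $J_\nu^*=\inf_KJ_\nu(K)$.

The LQR problem with weights $Q\ge0$, $R>0$ and initial state $x_0$ is the case $\nu=2$, $E=x_0$, $C^\top C=Q$, $D^\top D=R$, $C^\top D=0$. For general $C$ and $D$ we define $Q:=C^\top(I-DD^+)C$, so that
$$|z|^2=|x|_Q^2+|DD^+z|^2.\tag{1}$$

For stable $F$, the Gramian $P_K=\sum_{t\ge0}(F^t)^\top H^\top HF^t$ gives $J_2(K)=\operatorname{tr}E^\top P_KE$. Iteration shows that
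$$P\le F^\top PF+H^\top H\quad\Longrightarrow\quad P\le P_K.\tag{2}$$
The next conditions are standard (Skelton et al., 1998).

**Proposition 1.** *Let $\gamma>0$. Then $J_2(K)<\gamma$ if and only if some $Y>0$ satisfies $FYF^\top<Y-EE^\top$ and $\operatorname{tr}HYH^\top<\gamma$. Also, $J_\infty(K)<\gamma$ if and only if some $Y>0$ satisfies*
$$\begin{bmatrix}F\\H\end{bmatrix}Y\begin{bmatrix}F\\H\end{bmatrix}^\top<\begin{bmatrix}Y-EE^\top&0\\0&\gamma I\end{bmatrix}.\tag{3}$$

### 2.2 The Riccati equation

**Proposition 2.** *Let $(A,B)$ be stabilizable and $Q>0$. There is a unique $P=P(A,B)\ge0$ such that*
$$|x|_P^2=\min_u\left(|Cx+Du|^2+|Ax+Bu|_P^2\right)\quad\text{for all }x.\tag{4}$$
*The minimum is attained by a stabilizing law $u=Kx$ with $P_K=P(A,B)$, and $J_2^*=\operatorname{tr}E^\top P(A,B)E$.*

This classical fact does not require $D$ to be injective. The usual value iteration proof applies, since the right-hand side of (4) is continuous in $P>0$.

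## 3. Problem formulation

The matrices $C$ and $D$ are known. We consider two settings.

In the first, $E$ is known. We measure $X_-,X_+\in\mathbb R^{n\times T}$ and $U_-\in\mathbb R^{m\times T}$, which satisfy $X_+=A_sX_-+B_sU_-$ for an unknown pair $(A_s,B_s)$. Their columns need not be consecutive in time. The consistent systems are
$$\Sigma_{\rm i/s}=\{(A,B)\mid X_+=AX_-+BU_-\}.$$

In the second, the true disturbance matrix $E_s$ is unknown as well, and the disturbance samples $W_-$ are measured. The consistent systems are
$$\Sigma_{\rm i/d/s}=\{(A,B,E)\mid X_+=AX_-+BU_-+EW_-\}.$$
In both settings we put $Z_-=CX_-+DU_-$.

**Definition 3.** For either set $\Sigma$, the *common value* and the *individual value* of the data are
$$\overline\gamma_\nu=\inf_K\,\sup_{\Sigma}J_\nu(K),\qquad \underline\gamma_\nu=\sup_{\Sigma}\,\inf_KJ_\nu(K).$$

The number $\overline\gamma_2$ is the infimum of the tolerances for which the data are informative in the sense of van Waarde and Mesbahi (2019). The number $\underline\gamma_2$ is what could be promised in advance if the model were revealed before the design. Clearly $\underline\gamma_\nu\le\overline\gamma_\nu$.

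**Problem 4.** Compute the individual value, decide when it equals the common value, and find the systems that attain it.

In §4 and §5 we work in the first setting. We use Theorems 8 and 16 of van Waarde et al. (2020).

**Lemma 5.** *All systems in $\Sigma_{\rm i/s}$ are stabilizable if and only if*
$$\operatorname{rank}(X_+-\lambda X_-)=n\quad\text{for all }\lambda\in\mathbb C\text{ with }|\lambda|\ge1.\tag{5}$$
*A gain $K$ stabilizes all of them if and only if $K=U_-X_-^\dagger$ for a right inverse $X_-^\dagger$ of $X_-$ with $X_+X_-^\dagger$ stable.*

For such a *common stabilizing gain*, every consistent system has $F=X_+X_-^\dagger$ and $H=Z_-X_-^\dagger$.

Suppose that $X_-$ has full row rank, and let $\operatorname{im}N=\ker X_-$. The right inverses $X_-^++NL$ correspond to the gains $L$ of the auxiliary system
$$x(t+1)=X_+X_-^+x(t)+X_+Nv(t),\qquad z(t)=Z_-X_-^+x(t)+Z_-Nv(t).\tag{6}$$
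Condition (5) is the Hautus test for (6). In this case a common stabilizing gain therefore exists if and only if (5) holds.

## 4. Backward models

We will certify lower bounds on the cost by linear relations that run backward in time.

**Definition 6.** A triple $(\Phi,G,\Lambda)$ of real matrices, with $G$ square, is a *backward model of the data* if
$$\Phi X_-=G\Phi X_++\Lambda Z_-.\tag{7}$$
It is a *backward model of $(A,B)$* if $\Phi x=G\Phi(Ax+Bu)+\Lambda(Cx+Du)$ for all $x$ and $u$. It is *$2$-normalized* if $\|[G\ \ \Lambda]\|\le1$, and *$\infty$-normalized* if $\|G\|\le1$ and $\|\Lambda\|_F\le1$. We denote by $\delta_\nu$ the supremum of $\|\Phi E\|_F^2$ over all $\nu$-normalized backward models of the data.

Recall that $|M_1g|\le|M_2g|$ for all $g$ if and only if $M_1=GM_2$ for a contraction $G$ (Douglas, 1966). With $P=\Phi^\top\Phi$ and
$$\mathcal L(P):=X_+^\top PX_+-X_-^\top PX_-+Z_-^\top Z_-,$$
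this gives the semidefinite program
$$\delta_2=\sup\{\operatorname{tr}E^\top PE\mid P\ge0,\ \mathcal L(P)\ge0\}.\tag{8}$$
The constraint is the dissipation inequality of Willems (1971), evaluated on the data. Van Waarde et al. (2020) use it for data that determine the optimal LQR gain.

Our first lemma is an instance of semidefinite duality (compare Balakrishnan and Vandenberghe, 2003). It holds for every $D$.

**Lemma 7.** *If a common stabilizing gain exists, then $\overline\gamma_\nu=\delta_\nu$. In particular, for a stabilizable pair $(A,B)$, the cost $J_\nu^*$ is the supremum of $\|\Phi E\|_F^2$ over its $\nu$-normalized backward models.*

**Proof.** The second claim is the first for the data $X_-=[I\ \ 0]$, $U_-=[0\ \ I]$, $X_+=[A\ \ B]$.

To prove $\delta_\nu\le\overline\gamma_\nu$, take a common stabilizing gain $K$ and a normalized backward model. Multiplying (7) by $X_-^\dagger$ gives $\Phi=G\Phi F+\Lambda H$. For $\nu=2$, (2) yields $\Phi^\top\Phi\le P_K$. For $\nu=\infty$, let $\gamma>J_\infty(K)$ and multiply (3) by $[G\Phi\ \ \Lambda]$ and its transpose. We obtain
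$$\Phi Y\Phi^\top\le G\Phi(Y-EE^\top)\Phi^\top G^\top+\gamma\Lambda\Lambda^\top.$$
Since $Y>EE^\top$ and $\|G\|\le1$, taking traces gives $\|\Phi E\|_F^2\le\gamma$.

For the converse, let $0<\gamma<\overline\gamma_\nu$. For $S\ge0$ define
$$\mathcal M_2(S)=\operatorname{diag}\left(X_+SX_+^\top-X_-SX_-^\top+EE^\top,\ \operatorname{tr}Z_-SZ_-^\top-\gamma\right),$$
$$\mathcal M_\infty(S)=\begin{bmatrix}X_+\\Z_-\end{bmatrix}S\begin{bmatrix}X_+\\Z_-\end{bmatrix}^\top-\begin{bmatrix}X_-SX_-^\top-EE^\top&0\\0&\gamma I\end{bmatrix}.$$
Suppose that $\mathcal M_\nu(S)<0$. Then $Y=X_-SX_-^\top>0$, and the right inverse $X_-^\dagger=SX_-^\top Y^{-1}$ satisfies $X_-^\dagger Y(X_-^\dagger)^\top\le S$. Proposition 1 gives $\overline\gamma_\nu<\gamma$, a contradiction.

By separation, there is thus a nonzero $\Xi\ge0$ with $\operatorname{tr}\Xi\mathcal M_\nu(S)\ge0$ for all $S\ge0$. We use this with $S=0$, and with $S=\alpha gg^\top$ as $\alpha\to\infty$.

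For $\nu=2$, the diagonal blocks $P$ and $\tau$ of $\Xi$ satisfy
$$\operatorname{tr}E^\top PE\ge\tau\gamma,\qquad X_-^\top PX_-\le X_+^\top PX_++\tau Z_-^\top Z_-.$$
If $\tau=0$, then $P\le F^\top PF$ for a stable $F$, so $P=0$ and $\Xi=0$. Hence $\tau>0$, and $P/\tau$ shows that $\delta_2\ge\gamma$.

For $\nu=\infty$, write $\Xi=[\Phi\ \ \Omega]^\top[\Phi\ \ \Omega]$. Then
$$\|\Phi E\|_F^2\ge\gamma\|\Omega\|_F^2,\qquad|\Phi X_-g|\le|(\Phi X_++\Omega Z_-)g|\quad\text{for all }g.$$
As before $\Omega\ne0$, so we may scale to $\|\Omega\|_F=1$. There is a contraction $G$ with $\Phi X_-=G(\Phi X_++\Omega Z_-)$. The model $(\Phi,G,G\Omega)$ shows that $\delta_\infty\ge\gamma$. $\square$

A backward model of a consistent system is a backward model of the data. The main task is to prove an approximate converse, and we use two operations for this.

*Compression.* Let the columns of $V$ be an orthonormal basis of $\operatorname{im}\Phi$. Then $(V^\top\Phi,V^\top GV,V^\top\Lambda)$ is again a backward model, and its first matrix has full row rank. Both $\Phi^\top\Phi$ and the normalization are preserved.

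*Lifting.* Suppose that $\Theta X_-=\Psi X_++\Lambda Z_-$, where $\Psi$ has full row rank. Define
$$[A\ \ B]=[A_s\ \ B_s]+\Psi^+\big([\Theta\ \ 0]-\Psi[A_s\ \ B_s]-\Lambda[C\ \ D]\big).$$
The term in parentheses annihilates the input/state samples, so $(A,B)\in\Sigma_{\rm i/s}$. Moreover,
$$\Theta x=\Psi(Ax+Bu)+\Lambda(Cx+Du)\quad\text{for all }x,u.\tag{9}$$
The case $\Lambda=0$ of this construction underlies the data-driven Hautus test of van Waarde et al. (2020).

A backward model can thus be lifted whenever $G\Phi$ has full row rank. We must reach this situation without losing the normalization. The following reference model makes that possible.

**Lemma 8.** *Let $D$ be injective. The data have a backward model $(\Phi_0,G_0,\Lambda_0)$ with the following properties.*

1. *$\Phi_0$ has full row rank, $G_0$ is nonsingular, $\|[G_0\ \ \Lambda_0]\|<1$ and $\|\Lambda_0\|_F<1$.*
2. *If $(\Phi,G,\Lambda)$ is a backward model of the data, and $G$ is stable or $\Phi X_-\ker Z_-=\{0\}$, then $\ker\Phi_0\subseteq\ker\Phi$.*

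**Proof.** With $A_0=A_s-B_sD^+C$ we have $X_+=A_0X_-+B_sD^+Z_-$. Choose $C_0$ with $\ker C_0=X_-\ker Z_-$. Then $C_0X_-=L_0Z_-$ for some $L_0$. For every $L$, therefore,
$$X_+=A_LX_-+B_LZ_-,\qquad A_L=A_0+LC_0,\quad B_L=B_sD^+-LL_0.$$
Choose $L$ to move all observable eigenvalues of $(C_0,A_0)$ outside the closed unit disk. Let $\mathcal N$ be the spectral subspace of $A_L$ for that disk. It is unobservable, so $\mathcal N\subseteq X_-\ker Z_-$.

Take $\Phi_0$ of full row rank with kernel $\mathcal N$. Then $\Phi_0A_L=\Gamma\Phi_0$, where all eigenvalues of $\Gamma$ have modulus greater than one. Equation (7) holds with $G_0=\Gamma^{-1}$ and $\Lambda_0=-G_0\Phi_0B_L$. A change of basis gives $\|G_0\|<1$. Multiplying $\Phi_0$ and $\Lambda_0$ by a small scalar then gives property 1.

For property 2, the case $\Phi X_-\ker Z_-=\{0\}$ is immediate. Let $G$ be stable and $x\in\mathcal N$. Write $x=X_-g$ with $Z_-g=0$. Then $X_+g=A_Lx\in\mathcal N$, and (7) gives $\Phi x=G\Phi A_Lx$. Hence $\Phi x=G^t\Phi A_L^tx$ for all $t$. This tends to zero, since $A_L^tx$ grows at most polynomially. $\square$

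**Lemma 9.** *Let $D$ be injective, let (5) hold, and let $0<\gamma<\delta_\nu$. Then some $(A,B)\in\Sigma_{\rm i/s}$ has a $\nu$-normalized backward model with $\|\Phi E\|_F^2>\gamma$.*

**Proof.** Take a $\nu$-normalized backward model of the data with $\|\Phi E\|_F^2>\gamma$.

*Step 1: reduction to $\ker\Phi_0\subseteq\ker\Phi$.* Let $\nu=2$. After compression, $\Phi$ has full row rank. Suppose that $\eta^*G=\mu\eta^*$ with $\eta\ne0$ and $|\mu|=1$. The normalization forces $\eta^*\Lambda=0$. Hence $\eta^*\Phi(X_--\mu X_+)=0$, contrary to (5). So $G$ is stable and Lemma 8 applies.

Let $\nu=\infty$. The real contraction $G$ is orthogonally similar to a block diagonal matrix whose blocks are stable, equal to $\pm1$, or planar rotations without real eigenvalues. The model splits accordingly into models $(\Phi_i,G_i,\Lambda_i)$. One of them satisfies $\|\Phi_iE\|_F^2>\gamma\|\Lambda_i\|_F^2$. After rescaling $(\Phi_i,\Lambda_i)$, we may therefore assume that $G$ is a single block. There are three cases.

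- If $G$ is stable, Lemma 8 applies.
- If $G$ is orthogonal and $\Phi$ has full row rank, lifting completes the proof.
- Otherwise $G$ is a planar rotation and $\Phi$ has rank one. For $g\in\ker Z_-$, the vector $\Phi X_-g=G\Phi X_+g$ lies in $\operatorname{im}\Phi\cap G\operatorname{im}\Phi=\{0\}$. Again Lemma 8 applies.

*Step 2: strict normalization.* Choose $c,s>0$ with $c^2+s^2=1$ and $c^2\|\Phi E\|_F^2>\gamma$. Let $(\Phi_1,G_1,\Lambda_1)$ be the compression of the backward model
$$\left(\begin{bmatrix}c\Phi\\s\Phi_0\end{bmatrix},\ \begin{bmatrix}G&0\\0&G_0\end{bmatrix},\ \begin{bmatrix}c\Lambda\\s\Lambda_0\end{bmatrix}\right).$$
Then $\|\Phi_1E\|_F^2>\gamma$ and $\ker\Phi_1=\ker\Phi_0$.

Let $\xi=c\Phi x$ and $\xi_0=s\Phi_0x$. By Step 1, $\xi_0=0$ implies $\xi=0$. Since $\|[G_0\ \ \Lambda_0]\|<1$, for $\nu=2$ we get
$$|G\xi+c\Lambda\zeta|^2+|G_0\xi_0+s\Lambda_0\zeta|^2<|\xi|^2+|\xi_0|^2+|\zeta|^2$$
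whenever $(\xi,\xi_0,\zeta)\ne0$. Thus $\|[G_1\ \ \Lambda_1]\|<1$. For $\nu=\infty$, the same inequality with $\zeta=0$ gives $\|G_1\|<1$. In addition, $\|\Lambda_1\|_F^2\le c^2+s^2\|\Lambda_0\|_F^2<1$.

*Step 3: perturbation.* We have $\Phi_1=S\Phi_0$ for a nonsingular $S$. Hence $\Phi_1$, together with
$$G(\tau)=(1-\tau)G_1+\tau SG_0S^{-1},\qquad\Lambda(\tau)=(1-\tau)\Lambda_1+\tau S\Lambda_0,$$
is a backward model of the data for every $\tau$. The polynomial $\det G(\tau)$ is nonzero at $\tau=1$. For small $\tau>0$, the matrix $G(\tau)$ is therefore nonsingular, and the model is normalized by Step 2. Lifting with $\Theta=\Phi_1$ and $\Psi=G(\tau)\Phi_1$ completes the proof. $\square$

## 5. The minimax theorem and suboptimal LQR

We can now solve Problem 4 for a known $E$. The theorem includes the LQR problem for all $Q\ge0$, $R>0$ and $x_0$.

**Theorem 10.** *Let $E$ be known, $D$ injective and $\nu\in\{2,\infty\}$.*

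1. *If (5) holds, then $\underline\gamma_\nu=\delta_\nu$. Otherwise $\underline\gamma_\nu=\infty$.*
2. *If $X_-$ has full row rank, or if $\operatorname{im}E\not\subseteq\operatorname{im}X_-$, then*
$$\inf_K\ \sup_{\Sigma_{\rm i/s}}J_\nu(K)=\sup_{\Sigma_{\rm i/s}}\ \inf_KJ_\nu(K).$$

**Proof.** If (5) fails, some consistent system is not stabilizable, and both values are infinite. Assume (5). By Lemma 7, the optimal cost of a consistent system is a supremum over its own backward models, so $\underline\gamma_\nu\le\delta_\nu$. Lemmas 7 and 9 give the reverse inequality.

If $X_-$ has full row rank, a common stabilizing gain exists, and $\overline\gamma_\nu=\delta_\nu$ by Lemma 7. If $\operatorname{im}E\not\subseteq\operatorname{im}X_-$, choose $\xi$ with $\xi^\top X_-=0$ and $\xi^\top E\ne0$. The models $(\alpha\xi^\top,0,0)$ show that $\delta_\nu=\infty$, so both values are infinite. $\square$

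**Remark 11.** Consider the LQR problem under the hypothesis of part 2, and let $\gamma<\overline\gamma_2$. Then some consistent system is not stabilizable, or Lemma 9 provides one with
$$|\Phi x(t)|^2\le|\Phi x(t+1)|^2+|z(t)|^2,\qquad|\Phi x_0|^2>\gamma.$$
On the latter system, every input sequence that makes the state converge from $x_0$ to zero costs more than $\gamma$. No nonlinear, adaptive or model-based stabilizing controller can therefore guarantee less than $\overline\gamma_2$. Since this system may be the true one, no further experiment is certain to lower the bound either.

The hypothesis cannot be dropped. Take $X_-=[e_1\ \ 0]$, $U_-=[0\ \ 1]$, $X_+=[0\ \ e_2]$ and $x_0=e_1\in\mathbb R^2$. Each consistent system has a deadbeat gain with $Ke_1=0$. Hence $\underline\gamma_2=e_1^\top Qe_1$, whereas $\overline\gamma_2=\infty$.

Next we look for a system that attains the value. Suppose that $Q>0$ and that a common stabilizing gain exists. Apply Proposition 2 to (6), whose output satisfies $|z|^2\ge|x|_Q^2$. This gives a matrix $\bar P\ge Q$ and a right inverse $X_-^\dagger$ with $\mathcal L(\bar P)\ge0$ and $(X_-^\dagger)^\top\mathcal L(\bar P)X_-^\dagger=0$. Consequently,
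$$\mathcal L(\bar P)X_-^\dagger=0.\tag{10}$$
Put $\bar K=U_-X_-^\dagger$ and $\bar A=X_+X_-^\dagger$. Then $\bar K$ is an optimal common gain, its Gramian is $\bar P$, and $\overline\gamma_2=\operatorname{tr}E^\top\bar PE$. By (2), $\bar P$ is the greatest feasible point of (8).

**Theorem 12.** *Consider the LQR problem with $Q>0$ and $R>0$. Suppose that a common stabilizing gain exists and that $\bar A$ is nonsingular. Define*
$$A_\star=(\bar A^\top\bar P)^{-1}(\bar P-Q),\qquad B_\star=-(\bar A^\top\bar P)^{-1}\bar K^\top R.$$
*Then $(A_\star,B_\star)\in\Sigma_{\rm i/s}$. It is the only consistent system with Riccati solution $\bar P$, and the only one with optimal LQR gain $\bar K$. Every $(A,B)\in\Sigma_{\rm i/s}$ satisfies*
$$\bar P-P(A,B)\ge\Delta^\top(R+B^\top\bar PB)^{-1}\Delta,\qquad\Delta:=(B-B_\star)^\top\bar P\bar A.\tag{11}$$

**Proof.** The transpose of (10) reads $\bar A^\top\bar PX_+=(\bar P-Q)X_--\bar K^\top RU_-$, which proves consistency.

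For any consistent $(A,B)$, we have $A+B\bar K=\bar A$ and $R\bar K+B^\top\bar P\bar A=\Delta$. Substituting $u=\bar Kx+v$ gives
$$|x|_Q^2+|u|_R^2+|Ax+Bu|_{\bar P}^2=|x|_{\bar P}^2+2v^\top\Delta x+v^\top(R+B^\top\bar PB)v.\tag{12}$$
For $(A_\star,B_\star)$ we have $\Delta=0$, so $\bar P$ solves (4) with minimizer $\bar Kx$.

In general $P(A,B)\le\bar P$ by (2). By (4), $|x|^2_{P(A,B)}$ is then at most the minimum of (12) over $v$. This is (11).

If $\bar K$ is the optimal gain of $(A,B)$, then $P(A,B)=\bar P$. That equality forces $\Delta=0$ by (11). Hence $B=B_\star$ and $A=\bar A-B\bar K=A_\star$. $\square$

**Remark 13.** The same system is least favourable for all initial states. By (11), restricting attention to a closed subset of $\Sigma_{\rm i/s}$ lowers $\sup\operatorname{tr}P(A,B)$ exactly when that subset excludes $(A_\star,B_\star)$.

If $\bar A$ is singular, the supremum need not be attained. For $X_-=U_-=Q=R=1$ and $X_+=0$, the consistent systems are $(a,-a)$. All of them have $P(a,-a)<2=\bar P$.

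## 6. $\mathcal H_2$ and $\mathcal H_\infty$ suboptimal control

We turn to $\Sigma_{\rm i/d/s}$ and to arbitrary performance outputs. Note that $\operatorname{im}C\not\subseteq\operatorname{im}D$ means that no gain achieves $C+DK=0$.

**Theorem 14.** *Consider the following conditions:*

(a) *$D$ is injective or $D=0$;*

(b) *$\operatorname{im}C\not\subseteq\operatorname{im}D$.*

*If both hold and $X_-$ has full row rank, then $\underline\gamma_\nu=\overline\gamma_\nu$ on $\Sigma_{\rm i/d/s}$ for $\nu=2$ and $\nu=\infty$. Conversely, if $[C\ \ D]\ne0$ and (a) or (b) fails, there is a single trajectory, with $d=n$ and $X_-$ of full row rank, for which $\underline\gamma_2<\overline\gamma_2$.*

**Proof.** Assume (a) and (b), and suppose first that the data do not determine $E$. Then $\xi^\top X_-+\mu^\top U_-+\omega^\top W_-=0$ for some $(\xi,\mu,\omega)$ with $\omega\ne0$. By (b), there are $f$ and a unit vector $\zeta$ with $\zeta^\top D=0$ and $\zeta^\top Cf\ne0$. The systems
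$$(A_s+\alpha f\xi^\top,\ B_s+\alpha f\mu^\top,\ E_s+\alpha f\omega^\top)$$
are consistent. For every $K$, their cost is at least $\|(C+DK)E\|^2\ge\|\zeta^\top CE\|^2$, which is unbounded in $\alpha$. Both values are thus infinite.

Now suppose that the data determine $E=E_s$. Replacing $X_+$ by $X_+-E_sW_-$ puts us in the first setting. For injective $D$, Theorem 10 applies.

For $D=0$, let $\mathcal D\subseteq\mathbb R^{n+m}$ be the span of the input/state samples. Since $X_-$ has full row rank, $\mathcal D$ has a complement contained in $\{0\}\times\mathbb R^m$. Define a consistent $[A\ \ B]$ to equal $[A_s\ \ B_s]$ on $\mathcal D$ and zero on this complement. For every $K$, splitting $\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]$ accordingly gives $A+BK=X_+X_-^\dagger$ for some right inverse $X_-^\dagger$. The gain $U_-X_-^\dagger$ produces this same closed loop on all consistent systems, and $H=C$ in both cases. Hence $\overline\gamma_\nu$ is at most the optimal cost of $(A,B,E_s)$, which is at most $\underline\gamma_\nu$.

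For the converse, we use a new input $v$, defined by $u=-D^+Cx+Sv$ with $S$ nonsingular. This changes neither value. We write the systems in terms of $v$.

Suppose that (a) fails, so that $k=\operatorname{rank}D$ satisfies $0<k<m$. Choose $S$ such that $|z|^2=|x|_Q^2+v_2^2+\dots+v_{k+1}^2$. Let the true system be
$$x_1(t+1)=v_1(t)+w_1(t),\qquad x_{j+1}(t+1)=x_j(t)+w_{j+1}(t)\quad(1\le j<n).$$
The disturbance can generate any state sequence. There is therefore a trajectory whose samples $(x,v,w)$ span exactly the hyperplane $v_2=x_n$. All consistent systems then have $E=I$ and $Be_1=e_1$.

Setting $v_2=x_n$ and the other inputs to zero is a common stabilizing gain, so $\overline\gamma_2<\infty$. Every common stabilizing gain $K$ enforces $v_2=x_n$, by Lemma 5. It thus gives $v_2(t)=x_{n-t}(0)$ for $0\le t<n$ in the undisturbed closed loop, whence $P_K\ge Q+I$.

Any consistent $(A,B)$ has a unit vector $\xi$ with $A\xi\in\operatorname{span}\{e_1\}$, and $v_1$ steers this state to zero at cost $|\xi|_Q^2$. For a $2$-normalized backward model of $(A,B)$, the matrix $P=\Phi^\top\Phi$ therefore satisfies $|\xi|_P^2\le|\xi|_Q^2$. Also $P\le P_K$ by (2). It follows that $\operatorname{tr}P\le\operatorname{tr}P_K-1$, and Lemma 7 gives $\underline\gamma_2\le\overline\gamma_2-1$.

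Finally, suppose that (a) holds and (b) fails. Then $D$ is injective, and $z=Dv$ for $S=I$. Take the controllable system
$$x_1(t+1)=x_1(t)+v_1(t),\qquad x_{j+1}(t+1)=x_j(t),$$
and a trajectory with $W_-=0$ that identifies $(A,B)$. Every $E$ is consistent. The law $v=-\varepsilon x_1e_1$ is stabilizing for $0<\varepsilon<1$ and costs $|De_1|^2\|e_1^\top E\|^2\varepsilon/(2-\varepsilon)$. Thus $\underline\gamma_2=0$. Every stabilizing gain has $H\ne0$, so its cost is unbounded in $E$. Thus $\overline\gamma_2=\infty$. $\square$

The gap in the case where (a) fails comes from inputs that move the state free of charge. The data reveal such moves in the subspace
$$\mathcal V=X_+\ker\begin{bmatrix}X_-\\Z_-\end{bmatrix},\qquad r:=\dim\mathcal V.$$
When $Q>0$, their exact effect is to add a rank constraint to (8). The next theorem is stated for a known $E$. It applies, as above, whenever the data determine $E_s$.

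**Theorem 15.** *Let $E$ be known, $D$ arbitrary and $Q>0$, and suppose that a common stabilizing gain exists. Then*
$$\underline\gamma_2=\max\{\operatorname{tr}E^\top PE\mid\mathcal L(P)\ge0,\ P\ge Q,\ \operatorname{rank}(P-Q)\le n-r\}.\tag{13}$$
*Moreover, $\underline\gamma_2=\overline\gamma_2$ if and only if*
$$\operatorname{rank}\left((\bar P-Q)\,[E\ \ \bar AE\ \cdots\ \bar A^{n-1}E]\right)\le n-r.\tag{14}$$

**Proof.** Put $\tilde z=DD^+z$ and $\tilde Z=DD^+Z_-$. By (1),
$$\mathcal L(P)=X_+^\top PX_++\tilde Z^\top\tilde Z-X_-^\top(P-Q)X_-.$$
The feasible set in (13) is closed, contains $Q$, and is bounded above by $\bar P$. So the maximum exists.

We first prove "$\le$" in (13). Let $(A,B)$ be consistent and $P=P(A,B)$. By (4), $\mathcal L(P)\ge0$ and $P\ge Q$. The states $x$ with $(A-BD^+C)x\in\mathcal V$ form a subspace of dimension at least $r$. Since $\mathcal V\subseteq B\ker D$, each of them can be steered to zero in one step at cost $|x|_Q^2$. Hence $P-Q$ vanishes on this subspace, and $P$ is feasible.

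To prove "$\ge$", let $P=Q+\Theta^\top\Theta$ be feasible, where $\Theta$ has $n-r$ rows. Douglas' lemma gives
$$\Theta X_-=\Psi X_++\Lambda\tilde Z,\qquad\|[\Psi P^{-1/2}\ \ \Lambda]\|\le1.$$
Choose $\Psi_0$ of full row rank with kernel $\mathcal V$. Then $\Psi_0X_+$ vanishes on $\ker X_-\cap\ker\tilde Z$, which equals $\ker X_-\cap\ker Z_-$. So $\Theta_0X_-=\Psi_0X_++\Lambda_0\tilde Z$ for some $\Theta_0$ and $\Lambda_0$.

Set $(\Theta_\tau,\Psi_\tau,\Lambda_\tau)=(\Theta,\Psi,\Lambda)+\tau(\Theta_0,\Psi_0,\Lambda_0)$ and $P_\tau=Q+\Theta_\tau^\top\Theta_\tau$. For small $\tau>0$, the matrix $\Psi_\tau$ has full row rank. Lifting gives a consistent system with $\Theta_\tau x(t)=\Psi_\tau x(t+1)+\Lambda_\tau\tilde z(t)$ along undisturbed trajectories. Therefore
$$|x(t)|_{P_\tau}^2\le\kappa_\tau\left(|x(t+1)|_{P_\tau}^2+|z(t)|^2\right),\qquad\kappa_\tau:=\max\{1,\|[\Psi_\tau P_\tau^{-1/2}\ \ \Lambda_\tau]\|^2\}.$$
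Since $Q>0$, we have $|x(t)|_{P_\tau}^2\le c|z(t)|^2$ with $c$ independent of small $\tau$. Summing along any stable closed loop yields
$$|x(0)|_{P_\tau}^2\le\big(\kappa_\tau+c(\kappa_\tau-1)\big)\sum_{t\ge0}|z(t)|^2.$$
Apply this to the columns of $E$ and let $\tau\to0$, so that $\kappa_\tau\to1$. We obtain $\underline\gamma_2\ge\operatorname{tr}E^\top PE$, which proves (13).

For the second claim, let $\mathcal R=\operatorname{im}[E\ \ \bar AE\ \cdots\ \bar A^{n-1}E]$ and $\bar N=\bar P-Q$. Suppose that the values agree, and let $P$ maximize (13). Then $\bar P-P\ge0$ and $(\bar P-P)E=0$. By (10) and $\mathcal L(P)\ge0$,
$$\bar P-P\ge\bar A^\top(\bar P-P)\bar A.$$
Hence $\ker(\bar P-P)$ is $\bar A$-invariant and contains $\mathcal R$. This gives $\bar N\mathcal R=(P-Q)\mathcal R$, and (14) follows.

Conversely, assume (14). Let $\Pi$ be the orthogonal projector onto $\bar N^{1/2}\mathcal R$, and put $P=Q+\bar N^{1/2}\Pi\bar N^{1/2}$. Then $\operatorname{rank}(P-Q)=\dim\bar N\mathcal R\le n-r$, and $Py=\bar Py$ for all $y\in\mathcal R$. In particular, $\operatorname{tr}E^\top PE=\overline\gamma_2$.

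It remains to check $\mathcal L(P)\ge0$. Let $M=X_+^\top PX_++\tilde Z^\top\tilde Z$. For $y\in\mathcal R$ we have $\bar Ay\in\mathcal R$, so (10) gives $MX_-^\dagger y=X_-^\top\bar Ny$. The Cauchy–Schwarz inequality for $M$ yields
$$(g^\top X_-^\top\bar Ny)^2\le(g^\top Mg)(y^\top\bar Ny)\quad\text{for all }g.$$
Choose $y\in\mathcal R$ with $\bar N^{1/2}y=\Pi\bar N^{1/2}X_-g$. Then $|\Pi\bar N^{1/2}X_-g|^2\le g^\top Mg$, which says that $g^\top\mathcal L(P)g\ge0$. $\square$

## 7. Illustrative example

Let $n=1$, $m=2$, $Q=1$, $R=I$ and $x_0=1$, and consider the data
$$X_-=\begin{bmatrix}1&1\end{bmatrix},\qquad U_-=\begin{bmatrix}0&2\\1&1\end{bmatrix},\qquad X_+=\begin{bmatrix}1&2\end{bmatrix}.$$
The consistent systems are $A=a$, $B=[\tfrac12\ \ \ 1-a]$, with $a\in\mathbb R$. A common stabilizing gain must set $u_2=x$. Optimizing $u_1$ gives $\bar P=4$, $\bar K=[-1\ \ 1]^\top$ and $\bar A=\tfrac12$.

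By Theorem 12, the least favourable system is $A_\star=\tfrac32$, $B_\star=[\tfrac12\ \ -\tfrac12]$. Inequality (11) becomes
$$4-P(A,B)\ge\frac{(2a-3)^2}{1+2(1-a)^2}.$$
In contrast, the minimum-norm least-squares model has $a=\tfrac12$ and optimal cost $(\sqrt{33}-1)/4\approx1.19$. Its LQR gain destabilizes the consistent systems with large $a$.

Now remove the penalty on $u_1$, so that $z=[x\ \ u_2]^\top$. Then $r=1$, and Theorem 15 gives $\underline\gamma_2=1$, while $\overline\gamma_2=2$. A controller that knows $a$ can reach zero with $u_1$ alone. A common controller must still pay for $u_2=x$.

Finally, the assumption of noise-free data matters. Take $n=m=1$, $Q=R=x_0=1$, and
$$X_-=[\tfrac12\ \ 0],\qquad U_-=[0\ \ 1],\qquad X_+=[0\ \ 2].$$
If we allow unmeasured process noise of energy at most one, the consistent pairs fill the ellipse $a^2/4+(b-2)^2\le1$. Each has a deadbeat gain of cost $1+a^2/b^2\le5$. Yet no gain stabilizes both $(2,2)$ and $(-2,2)$. Convexity and compactness of the consistent set are therefore not enough for Theorem 10.

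## 8. Conclusions

We have compared the cost that one gain can guarantee from noise-free data with the largest optimal cost of a consistent system. When the state samples span the state space, every input is penalized and the disturbance matrix is known, the two agree for LQR, $\mathcal H_2$ and $\mathcal H_\infty$ control. A large guaranteed cost then always means that the data have failed to exclude an expensive plant. For the $\mathcal H_2$ cost with measured disturbances, we have classified the nonzero outputs for which the equality can fail. We leave open the computational complexity of (13) and the size of the gap for noisy data.
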